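# Sharp limits on the localization of uncorrelated, freely oriented neural sources using EEG

Claude

*Autonomous unpublished manuscript*

## Abstract

The Champagne method of Wipf et al. (2010) learns an unrestricted covariance matrix for every candidate dipole. For a few uncorrelated dipoles and vanishing noise, its cost function is unimodal and its reconstruction is perfect, whatever the correlations within each dipole. This paper determines how far perfect localization extends to spatially continuous, uncorrelated sources. We assume EEG in a head made of nested homogeneous compartments, with exact covariance data, and study the priors that minimize the cost for all electrode arrays at once. Sources on a set of zero area are recovered exactly. For sources on a set of zero volume, such as a cortical sheet, the misplaced fraction of power is at most the mean middle eigenvalue of the normalized intra-dipole covariance. This bound is attained for every eigenvalue profile: it equals 0 for fixed dipoles, 1/3 for isotropic ones, and 1/2 for dipoles rotating uniformly in a plane. For volume sources the misplaced fraction can approach 1, yet a square-integrable power map always has cosine similarity at least 2/3 with its reconstruction. That constant is also optimal. The examples have identical sensor covariances, so for Gaussian sources no other method can tell them apart.

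## Introduction

Electroencephalography (EEG) records scalp voltages generated by currents in the brain. With $d_b$ sensors and $d_s$ candidate locations, the data are modeled as

$$B=\sum_{i=1}^{d_s}L_iS_i+\varepsilon, \tag{1}$$

where $S_i$ contains the three component time courses of the $i$-th dipole, $L_i\in\mathbb R^{d_b\times3}$ is its lead-field, and $\varepsilon$ is noise. Champagne (Wipf et al., 2010) gives each dipole a Gaussian prior whose covariance $\Gamma_i$ may be any positive semidefinite matrix, and fits these matrices by maximizing the marginal likelihood.

The case for using full matrices rests on Theorem 1 of that paper. In the zero-noise limit, under a spark condition on the number of active dipoles, it states that the global minimum reconstructs the sources. If distinct dipoles are uncorrelated, there are also no other local minima, regardless of the correlations within each dipole. The authors mention a continuous version, test the method on diffuse clusters, and name EEG as a promising application. It is therefore natural to ask whether, given enough sensors, any uncorrelated source distribution can be localized.

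Related results suggest that it can. On a finite grid, covariance fitting can locate more uncorrelated sources than there are sensors, under conditions on the Khatri–Rao square of the lead-field (Balkan et al., 2014; Khanna and Murthy, 2017). In the continuum, the power of a scalar uncorrelated source is determined by exterior correlations of its wave field (Devaney, 1979; Hohage et al., 2020). For isotropic dipoles in a homogeneous conductor, uniqueness follows from the argument of Calderón (1980). None of these results covers continuous sources with unrestricted matrix covariances.

Two other lines of work are close to ours. The linearized anisotropic conductivity problem has a known null space, generated by infinitesimal changes of coordinates (Sylvester, 1993; Sharafutdinov, 2009). The same null space appears below, and we do not claim it as new. Baratchart et al. (2020) use geometric measure theory to recover deterministic dipole distributions on thin sets by total variation minimization.

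The null space alone permits arbitrarily large errors in the estimated power. Our contribution is to show that the positive semidefinite constraint in Champagne limits these errors, and to find the exact limits. To our knowledge these bounds and their sharpness are new. They also show that intra-dipole correlation, which is irrelevant to the guarantee for finitely many dipoles, determines the worst-case error for a cortical sheet.

The Modeling assumptions section formulates the continuous problem, and the Derivation of the solution set section describes its global minima. The Conditions for perfect and partial reconstruction section states the guarantees. The Worst-case configurations section proves that they cannot be improved. The remaining proofs are in the appendices.

## Modeling assumptions

The head consists of finitely many nested compartments, bounded by disjoint smooth surfaces diffeomorphic to spheres. Each has a constant, positive, isotropic conductivity. The innermost compartment $\Omega$ is the brain, with conductivity normalized to one. The source space is a compact set $K\subset\Omega$ with nonempty interior.

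Electrodes, including a fixed reference, may be placed anywhere in a nonempty open patch of the scalp. We write $\ell_s(x)\in\mathbb R^3$ for the lead-field of electrode $s$ at location $x$. For a finite array, $L(x)$ is the matrix with rows $\ell_s(x)^T$.

A *prior* $\Gamma$ is a finite Borel measure on $K$ with values in the positive semidefinite $3\times3$ matrices. A voxel model is the special case $\Gamma=\sum_i\Gamma_i\delta_{x_i}$. The Champagne cost is

$$\mathcal L(\Gamma)=\operatorname{tr}[C_b\Sigma_b^{-1}]+\log|\Sigma_b|,\qquad \Sigma_b(\Gamma)=\Sigma_\varepsilon+\int L\,d\Gamma\,L^T, \tag{2}$$

where the noise covariance $\Sigma_\varepsilon\succ0$ is known. We assume that distinct locations are uncorrelated and that the data covariance is exact. Thus $C_b=\Sigma_b(\Gamma^*)$ for a nonzero generating prior $\Gamma^*$.

The cost remains unimodal, as in Wipf and Nagarajan (2007). Its derivative at $\Gamma$ in the direction $\Gamma^*-\Gamma$ is $-\operatorname{tr}[(\Sigma_b^{-1}(C_b-\Sigma_b))^2]$, which is negative unless $\Sigma_b=C_b$. The minima are therefore exactly the priors with $\Sigma_b=C_b$, at any noise level.

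We call $\Gamma$ a *solution* if it minimizes Eq. (2) for every finite electrode array. Solutions are precisely the weak limit points of global minima as the array becomes dense (see Appendix B). Reconstruction here means recovery of $\Gamma^*$, since the time courses of an extended source are not determined by scalp data.

The *power map* of $\Gamma$ is the scalar measure $P=\operatorname{tr}\Gamma$, and likewise $P^*=\operatorname{tr}\Gamma^*$. The *misplaced fraction* of a solution is

$$\mu=\sup_{E\text{ Borel}}\frac{P^*(E)-P(E)}{P^*(K)}. \tag{3}$$

Solutions have the correct total power, so $\mu$ is the total variation distance between the normalized maps.

Finally, $C(x)=d\Gamma^*/dP^*$ is the normalized intra-dipole covariance. Its eigenvalues $\lambda_1(x)\ge\lambda_2(x)\ge\lambda_3(x)\ge0$ sum to one. A dipole of fixed orientation has $\lambda_2=0$. A planar dipole whose two components have equal power and correlation coefficient $c$ has $\lambda_2=(1-|c|)/2$.

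## Derivation of the solution set

We call a finite, compactly supported, symmetric matrix measure $A$ on $\mathbb R^3$ *silent* if

$$\int\nabla u^T\,dA\,\nabla v=0\quad\text{for all harmonic polynomials }u,v. \tag{4}$$

Silence is preserved by translation, dilation and mollification.

**Lemma 1.** *A prior $\Gamma$ is a solution if and only if $\Gamma-\Gamma^*$ is silent.*

For a vector field $F$ with Jacobian $DF$, define, in the sense of distributions,

$$\mathcal GF=(\operatorname{div}F)I-DF-DF^T. \tag{5}$$

**Lemma 2.** *A finite, compactly supported, symmetric matrix measure $A$ is silent if and only if $A=\mathcal GF$ for a compactly supported integrable field $F$. This field vanishes on the unbounded component of the complement of the support of $A$.*

Lemma 2 is the null space description cited above, stated for measures. Appendix B proves both lemmas.

If a piecewise smooth $F$ jumps by a vector $a$ when a surface is crossed along its unit normal $n$, then $\mathcal GF$ has surface density

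$$W(a,n)=(a^Tn)I-an^T-na^T. \tag{6}$$

Since $an^T+na^T$ has eigenvalues $a^Tn\pm|a|$ and $0$, the eigenvalues of $W(a,n)$ are

$$|a|\ \ge\ a^Tn\ \ge\ -|a|. \tag{7}$$

The outer two cancel, so the trace equals the middle eigenvalue. This is the origin of our main bound.

## Conditions for perfect and partial reconstruction

Area means two-dimensional Hausdorff measure $\mathcal H^2$, and volume means Lebesgue measure. A measure is *carried by* a set if it vanishes on the complement.

**Theorem 1.** Under the modeling assumptions, every solution $\Gamma$ has $P(K)=P^*(K)$ and the following four properties.

1) For every Borel set $N$ of zero area, $\Gamma(N)=\Gamma^*(N)$. If $\Gamma^*$ is carried by such a set, or by a compact set of zero volume with connected complement, then $\Gamma=\Gamma^*$.

2) For every Borel set $N$ of zero volume,

$$-\int_N\lambda_2\,dP^*\ \le\ P(N)-P^*(N)\ \le\ \int_N\lambda_1\,dP^*. \tag{8}$$

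If $\Gamma^*$ is carried by a set of zero volume, then

$$\mu\ \le\ \frac1{P^*(K)}\int\lambda_2\,dP^*\ \le\ \frac12. \tag{9}$$

If both $\Gamma^*$ and $\Gamma$ are carried by sets of zero volume, then also $\mu\le1/3$.

3) For every open ball $\mathcal B$ with center $x_0$ and radius $\rho$,

$$P(\mathcal B)\ \le\ P^*(\mathcal B)+\frac12\int_{K\setminus\mathcal B}\frac{\rho^2}{|x-x_0|^2}\,dP^*(x). \tag{10}$$

4) If $P^*$ has a square-integrable density $p^*$, then $P$ has a square-integrable density $p$, and

$$\int p\,p^*\,dx\ \ge\ \frac23\,\|p\|_2\,\|p^*\|_2. \tag{11}$$

The proof is in Appendix C.

Property 1 extends perfect recovery of the prior to countably many dipoles, to a dipole moving along a rectifiable curve, and to cortical patches that enclose no cavity. Point and curve sources are recovered even when arbitrary uncorrelated activity is present elsewhere.

Property 2 covers an entire closed cortical sheet, with no smoothness assumption. If each dipole has a fixed orientation, the power map is exact, although neither the sheet nor the orientations are supplied to the method. Wobbling or rotating dipoles lose this protection in proportion to $\lambda_2$.

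Properties 3 and 4 remain available for volume sources. Leakage into a ball falls off with the inverse square of distance, and square-integrable power maps must overlap substantially.

Ambiguity disappears altogether in two related models. The first includes the scalar and diagonal variants of Champagne, CHAMP$_\mathrm S$ and CHAMP$_\mathrm D$. The second is the spherical MEG model used in the simulations of Wipf et al. (2010).

**Proposition 1.**

1) In the EEG model, if $\Gamma^*$ and a solution $\Gamma$ are both diagonal in one fixed Cartesian frame, then $\Gamma=\Gamma^*$.

2) Consider MEG in a spherical conductor centered at $0\notin K$, with radial magnetometers on an open patch of a larger concentric sphere. Two tangential priors that give the same covariance for every finite array are equal.

The proof is in Appendix D.

## Worst-case configurations

**Theorem 2.** For every head and source space satisfying the modeling assumptions, the bounds of Theorem 1 are sharp in the following sense.

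1) For every $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ summing to one, there is a source on a sphere with these eigenvalues and a solution with $\mu=\lambda_2$. The misplaced power fills the inactive interior uniformly. Each bound in Eq. (8) is attained for some source.

2) There are pairs $\Gamma^*,\Gamma$ carried by a common closed surface with $\mu$ arbitrarily close to $1/3$.

3) For every $t\ge1$, equality in Eq. (10) is attained for some ball and a source lying entirely at distance $t\rho$ from its center.

4) For every $\epsilon>0$ there are a source and a solution, both with smooth densities, such that a fraction at least $1-\epsilon$ of $P$ lies in an open set on which $P^*$ vanishes.

5) The constant $2/3$ in Eq. (11) cannot be increased.

The constructions below prove these statements in order. We work at a convenient scale, since translation and dilation place each example inside $K$. Write $r=|x|$, $n=x/r$ and $\Pi=I-nn^T$.

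For a symmetric matrix measure $A$, let $A_+$ and $A_-$ be the positive and negative parts obtained by diagonalizing its density. If $A=A_+-A_-$ is silent, each part is a solution when the other is the source.

### Surface sources

*Part 1.* Let $F=x$ in the unit ball and $F=0$ outside. Eqs. (5) and (6) give the silent measure

$$A_0=I\,dx\big|_{r<1}+(nn^T-\Pi)\,\mathcal H^2\big|_{r=1}. \tag{12}$$

Its silence is a form of the identity of Rellich (1940). As a check, take a solid harmonic of degree $k$ with unit $L^2$ norm on the sphere. The volume, radial and tangential terms are $k$, $k^2$ and $-k(k+1)$.

Choose a measurable orthonormal tangent frame $t_1,t_2$, and let $\Gamma^*$ have density

$$\lambda_1t_1t_1^T+\lambda_2t_2t_2^T+\lambda_3nn^T$$

on the sphere. Then $\Gamma=\Gamma^*+\lambda_2A_0$ has surface density

$$(\lambda_1-\lambda_2)t_1t_1^T+(\lambda_2+\lambda_3)nn^T\succeq0$$

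and density $\lambda_2I$ in the ball. It is therefore a solution. Of the total power $4\pi$, exactly $4\pi\lambda_2$ has moved inside. This attains the first bound in Eq. (9) and the lower bound in Eq. (8).

For the upper bound, take $n$ as the eigenvector for $\lambda_1$ and add the density $\lambda_1I$ inside the ball to $\Gamma^*$. Then $\Gamma^*-\lambda_1A_0$ is positive semidefinite, and its power on the sphere is larger by $4\pi\lambda_1$. ■

For an isotropic source on a sphere, the unrestricted model thus has a solution that misplaces one third of the power. By Proposition 1, the scalar and diagonal models have only the correct solution.

Spherical symmetry is not needed for spurious deep activity. Let $U$ be any smooth domain whose closure lies in $K$ and within distance $R$ of the origin. Take $\Gamma^*=I\,\mathcal H^2|_{\partial U}$ and $F=x\mathbf 1_U/R$. By Eq. (7), $\Gamma^*+\mathcal GF$ is a solution. It places the fraction $\operatorname{vol}(U)/(R\operatorname{area}(\partial U))$ of its power inside $U$.

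*Part 2.* Let $F=e_3$ on the box $[0,1]^2\times[0,h]$ and $F=0$ elsewhere. The density of $A=\mathcal GF$ is $\operatorname{diag}(-1,-1,1)$ on the top face and $\operatorname{diag}(1,1,-1)$ on the bottom face. On the sides its eigenvalues are $1,0,-1$.

Hence $A_+$ has power 1 on top and 2 on the bottom, while $A_-$ has the reverse. Both have power density one on the sides. Thus $\mu=1/(3+4h)$, which tends to $1/3$ as $h\to0$. ■

Even exact knowledge of the active surface therefore cannot decide which of two facing walls is twice as active as the other.

*Part 3.* Put $\rho=1/t$ and $\Gamma^*=\Pi\,\mathcal H^2|_{r=1}$. Let $F=x/\max(\rho,r)$ for $r<1$ and $F=0$ outside. Then $\Gamma=\Gamma^*+\mathcal GF$ has density $I/\rho$ for $r<\rho$, density $2nn^T/r$ for $\rho<r<1$, and surface density $nn^T$ at $r=1$. It is a solution, and both sides of Eq. (10) equal $4\pi\rho^2$. ■

### Volume sources

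*Part 4.* Fix $\delta>0$. By Ornstein's theorem (Appendix A), there is $\phi\in C_c^\infty(\mathbb R^2)$ with

$$\int|\Delta\phi|=1,\qquad\int\|M\|_{\mathcal F}\le\delta,\qquad M=D^2\phi-\tfrac12(\Delta\phi)I,$$

where $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. Tile the plane with squares of side $h$. On the square $Q$ with center $c_Q$, define

$$G(y)=\nabla\phi(c_Q)+\tfrac12\Delta\phi(c_Q)(y-c_Q).$$

Taylor's formula gives $|G-\nabla\phi|\le h\|M(c_Q)\|_{\mathcal F}+O(h^2)$ on $Q$, with constants depending only on $\phi$. The field $\nabla\phi$ is continuous, and only $O(h^{-2})$ squares meet its support. The magnitude of the jump of $G$, integrated over all edges, is therefore at most $4\delta+O(h)$.

Set $F(y,x_3)=(G(y),0)$ for $0<x_3<H$ and $F=0$ otherwise. In each open column over a square, $A=\mathcal GF$ has density $\Delta\phi(c_Q)e_3e_3^T$.

Take $\Gamma^*=A_+$ and $\Gamma=A_-$, and let $U$ be the union of the open columns with $\Delta\phi(c_Q)<0$. Since $\int\Delta\phi=0$,

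$$P^*(U)=0,\qquad P(U)=H\left(\tfrac12+O(h)\right).$$

The rest of $P$ lies on the walls and ends of the columns. Eq. (7) gives $\operatorname{tr}W(a,n)_-\le2|a|$, so

$$P(\mathbb R^3\setminus U)\le H(8\delta+O(h))+4\int|G|.$$

Letting $H\to\infty$ and then $h\to0$, the fraction of $P$ in $U$ has lower limit at least $1/(1+16\delta)$. We can therefore make it exceed $1-\epsilon$.

Finally, choose a compact $U_1\subset U$ that still holds a fraction $1-\epsilon$ of $P$, and an open $U_2\supset U_1$ whose closure lies in $U$. Mollify both priors with one nonnegative kernel of small radius. Their difference stays silent, the source vanishes on $U_2$, and the solution has power at least $P(U_1)$ there. ■

This example uses finely interleaved columns. It does not assert that most of the power moves a long distance.

*Part 5.* Consider the planar field $G(y)=y/\max(1,|y|^2)$, and let $e_r,e_\theta$ be the polar unit vectors. For $F=(G,0)$,

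$$\mathcal GF=\begin{cases}2e_3e_3^T,&|y|<1,\\[2pt] 2|y|^{-2}(e_re_r^T-e_\theta e_\theta^T),&|y|>1.\end{cases} \tag{13}$$

The positive and negative parts have power densities

$$p_+=2\min(1,|y|^{-2}),\qquad p_-=2|y|^{-2}\mathbf 1_{|y|>1}.$$

The second is empty throughout the core where the first is largest. Integrating over a cross-section gives

$$\int p_+^2=8\pi,\qquad\int p_-^2=\int p_+p_-=4\pi. \tag{14}$$

To obtain compact support, first multiply $G$ by $\chi(y/R)$, where $\chi\in C_c^\infty$ equals one near the origin. This changes $DG$ by $O(1/R)$ in $L^2(\mathbb R^2)$. The traces of the positive and negative parts are Lipschitz functions of a symmetric matrix, so Eq. (14) holds in the limit $R\to\infty$.

Next multiply by a function of $x_3$ that equals one on $[0,H]$ and falls linearly to zero over the two adjacent unit intervals. The ends contribute amounts independent of $H$. Taking $H$ and then $R$ large gives a silent $A$ with bounded density for which

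$$\frac{2\int p_+p_-}{\int p_+^2+\int p_-^2}\longrightarrow\frac23 .$$

Let $A'$ be a translate of $A$ with disjoint support. Put $\Gamma^*=A_++A'_-$ and $\Gamma=A_-+A'_+$. Their power densities have equal norms, and their cosine similarity is the ratio above. ■

## Conclusion

For uncorrelated sources in the EEG model considered here, the worst-case errors of the Champagne solutions are as follows.

| Generating source | Supremum of $\mu$ |
|---|---|
| Zero area | 0 |
| Zero volume, fixed orientations | 0 |
| Zero volume, with solutions also confined to zero volume | 1/3 |
| Zero volume | 1/2 |
| Smooth volume density | 1 |

These errors persist with unlimited data and arbitrarily many electrodes. Under the Gaussian, temporally independent model behind Champagne, the two priors in each example give the same distribution of $B$. By the triangle inequality, any estimator of the normalized power map has expected total variation error at least $\mu/2$ on one of them.

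Our results describe the set of global minima. They do not say which member the Champagne iterations select, nor how quickly finite arrays approach the limit. We also leave open the corresponding bounds for inhomogeneous brain conductivity and for MEG in nonspherical heads.

## Appendix A. Background on strain measures

An integrable field $F$ has *bounded deformation* if its strain $e(F)=(DF+DF^T)/2$ is a finite measure. If $A=\mathcal GF$, then

$$e(F)=\tfrac12\big((\operatorname{tr}A)I-A\big), \tag{15}$$

so the fields in Lemma 2 are of this type. A field with zero strain on a connected open set is affine there. We also use three published theorems.

**(A1)** (Ambrosio et al., 1997.) If $F$ has bounded deformation in $\mathbb R^3$, then $e(F)$ vanishes on every Borel set of zero area.

**(A2)** (De Philippis and Rindler, 2016.) Let $F$ have bounded deformation, and let $e^s(F)$ be the part of $e(F)$ that is singular with respect to volume. At $|e^s(F)|$-almost every point, the density of $e^s(F)$ with respect to $|e^s(F)|$ has the form $(ab^T+ba^T)/2$ for some vectors $a,b$.

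**(A3)** (Ornstein, 1962.) Let $D_0,\dots,D_k$ be linearly independent homogeneous differential operators of the same order with constant coefficients. No inequality $\|D_0\phi\|_1\le c\sum_{j\ge1}\|D_j\phi\|_1$ holds for all $\phi\in C_c^\infty$.

In Part 4 of Theorem 2, (A3) is applied in the plane to $\Delta$, $\partial_1^2-\partial_2^2$ and $\partial_1\partial_2$.

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** A prior is a solution exactly when $\int\ell_s^T\,d(\Gamma-\Gamma^*)\,\ell_{s'}=0$ for all electrodes $s,s'$. It suffices to show that the lead-fields and the gradients of harmonic polynomials have the same closed span in $C(K;\mathbb R^3)$. By the Hahn–Banach theorem, we need only show that the same vector measures $J$ on $K$ annihilate both families.

Let $V_0$ be the decaying solution of $\Delta V_0=\operatorname{div}J$ in $\mathbb R^3$. By the multipole expansion and analyticity, $J$ annihilates the harmonic gradients if and only if $V_0=0$ on the unbounded component of $\mathbb R^3\setminus K$. In that case $V_0$ vanishes near and outside $\partial\Omega$. It then also solves the forward problem in the head, so all electrode voltages are zero.

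Conversely, suppose all electrode voltages are zero. The head potential, normalized at the reference, has zero value and zero normal derivative on the electrode patch. Unique continuation makes it vanish in the outer compartment. Continuity of the potential and of the normal current passes zero Cauchy data to each successive interface, down to $\partial\Omega$. Extending the potential by zero gives a compactly supported solution of the free-space equation, which must be $V_0$. ■

The same reasoning gives the classical Runge property in the form we need. Let $K_1$ be compact with connected complement, and let $u$ be harmonic near $K_1$. Then $\nabla u$ is a uniform limit on $K_1$ of gradients of harmonic polynomials. Indeed, for any annihilating $J$ on $K_1$, the potential $V_0$ is supported in $K_1$, so $\int\nabla u^TdJ=-\int V_0\Delta u=0$.

We can also justify the interpretation of solutions as limits. Take nested arrays whose union is dense in the patch, and let $\Gamma_k$ be a global minimum for the $k$-th array. Constant fields lie in the closed span of the lead-fields. Hence there are finite combinations $f_1,f_2,f_3$ of lead-fields from these arrays with $\sum_if_if_i^T\succeq I/2$ on $K$. For large $k$,

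$$\operatorname{tr}\Gamma_k(K)\le2\sum_i\int f_i^Td\Gamma_kf_i=2\sum_i\int f_i^Td\Gamma^*f_i .$$

Weak limit points therefore exist. Each matches the covariance on a dense set of electrodes, and so is a solution by continuity. Conversely, a solution is a global minimum for every $k$.

**Proof of Lemma 2.** Suppose $A=\mathcal GF$ with $F$ compactly supported. For any smooth symmetric matrix field $T$, integration by parts gives

$$\int\operatorname{tr}[T\,dA]=-\int F^T\operatorname{div}\big((\operatorname{tr}T)I-2T\big)\,dx. \tag{16}$$

For $T=(\nabla u\nabla v^T+\nabla v\nabla u^T)/2$, the divergence equals $-(\Delta u)\nabla v-(\Delta v)\nabla u$. Thus $A$ is silent.

For the converse we use the exponentials of Calderón (1980). Let $\widehat A(\xi)=\int e^{-i\xi^Tx}dA$. For $\xi\ne0$, put $\omega=\xi/|\xi|$ and take a real unit vector $\eta\perp\omega$. The vectors $\zeta_\pm=|\xi|(-i\omega\pm\eta)/2$ satisfy $\zeta_\pm^T\zeta_\pm=0$ and $\zeta_++\zeta_-=-i\xi$.

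The Taylor polynomials of $\exp(\zeta_\pm^Tx)$ are harmonic, so Eq. (4) applies to these functions and yields

$$\eta^T\widehat A(\xi)\eta=-\omega^T\widehat A(\xi)\omega\quad\text{for every unit }\eta\perp\omega. \tag{17}$$

Set $a=-\widehat A\omega$. The symmetric matrices $\widehat A$ and $W(a,\omega)$ act identically on $\omega$. By Eq. (17), they also define the same quadratic form on $\omega^\perp$. They are therefore equal.

Define $F=(4\pi|x|)^{-1}*\operatorname{div}A$. This field is locally integrable and decays at infinity, and $\widehat F=-ia/|\xi|$. Consequently

$$\widehat{\mathcal GF}=W(i|\xi|\widehat F,\omega)=\widehat A,$$

so $\mathcal GF=A$. By Eq. (15), $F$ has zero strain on the unbounded component of the complement of the support of $A$. It is affine there and decays, so it vanishes there. ■

## Appendix C. Proof of Theorem 1

Write $A=\Gamma-\Gamma^*=\mathcal GF$. Taking $u=v=x_i$ in Eq. (4) and summing over $i$ gives $P(K)=P^*(K)$.

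**Property 1.** By (A1), $A$ vanishes on every Borel set of zero area. If such a set carries $\Gamma^*$, then $\Gamma$ agrees with $\Gamma^*$ on all its Borel subsets. Equality of total power leaves $\Gamma$ no mass elsewhere.

Now suppose $\Gamma^*$ is carried by a compact set $K_0$ of zero volume with connected complement. We use localized potentials, as in Gebauer (2008). Let $\mathcal D$ be a closed ball disjoint from $K_0$, and let $b\in\mathbb R^3$. The complement of $K_0\cup\mathcal D$ is connected. The Runge property gives harmonic polynomials $u_k$ whose gradients tend uniformly to $0$ on $K_0$ and to $b$ on $\mathcal D$. By positivity and Eq. (4),

$$b^T\Gamma(\mathcal D)b\le\liminf_k\int\nabla u_k^Td\Gamma\,\nabla u_k=\lim_k\int\nabla u_k^Td\Gamma^*\,\nabla u_k=0 .$$

Thus $\Gamma$, and hence $A$, is supported in $K_0$. By Lemma 2, $F$ vanishes outside $K_0$, and so almost everywhere. Therefore $A=0$.

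**Property 2.** Let $N$ have zero volume and put $\nu=(P+P^*)|_N$. Let $g$ and $g^*$ be the densities of $\Gamma|_N$ and $\Gamma^*|_N$ with respect to $\nu$.

On $N$, the strain $e(F)$ coincides with its singular part, and by Eq. (15) it has a density with respect to $\nu$. Theorem (A2) then shows that, at $\nu$-almost every point,

$$g-g^*=W(a,n)$$

for some vector $a$, possibly zero, and some unit vector $n$. In particular $\operatorname{tr}g-\operatorname{tr}g^*=a^Tn$.

Since $g\succeq0$, we have $g^*\succeq-W(a,n)$. Eq. (7) and the monotonicity of ordered eigenvalues give

$$\lambda_2(g^*)\ge-a^Tn,\qquad\lambda_1(g^*)\ge|a|\ge a^Tn .$$

Hence

$$-\lambda_2(g^*)\le\operatorname{tr}g-\operatorname{tr}g^*\le\lambda_1(g^*).$$

On $N$ we have $\lambda_j(g^*)\,d\nu=\lambda_j(x)\,dP^*$, so integration proves Eq. (8).

If $N$ carries $\Gamma^*$, then for any Borel set $E$,

$$P^*(E)-P(E)\le P^*(E\cap N)-P(E\cap N)\le\int\lambda_2\,dP^*.$$

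Together with $\lambda_2\le1/2$, this gives Eq. (9).

If $N$ carries both priors, take $E\subset N$ and put

$$z=P^*(E)-P(E)=P(N\setminus E)-P^*(N\setminus E).$$

The two sides of Eq. (8) give $2z\le P^*(E)$ and $z\le P^*(N\setminus E)$. Adding them yields $3z\le P^*(K)$.

**Property 3.** We use a radial test field of the kind familiar from monotonicity formulas. Take $x_0=0$, with $r$, $n$ and $\Pi$ as in the main text. For a smooth function $\alpha(r)$ that is constant near zero, set

$$\beta(r)=\frac2{r^2}\int_0^rt\,\alpha(t)\,dt,\qquad T=\alpha\,nn^T+\tfrac12(\alpha+\beta)\Pi .$$

Near the origin $T$ is a constant multiple of $I$, so it is smooth. Moreover,

$$(\operatorname{tr}T)I-2T=\beta\,nn^T+\alpha\Pi$$

has divergence $[\beta'+2(\beta-\alpha)/r]\,n=0$. By Eq. (16), $\int\operatorname{tr}[T\,dA]=0$.

Let $\alpha$ tend pointwise and boundedly to the indicator of $[0,\rho)$. Dominated convergence gives

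$$P(\mathcal B)+\int_{r\ge\rho}\frac{\rho^2}{2r^2}\operatorname{tr}[\Pi\,d\Gamma]=P^*(\mathcal B)+\int_{r\ge\rho}\frac{\rho^2}{2r^2}\operatorname{tr}[\Pi\,d\Gamma^*].$$

The integral on the left is nonnegative, and $\operatorname{tr}[\Pi\,d\Gamma^*]\le dP^*$. This proves Eq. (10).

**Property 4.** First suppose both priors have square-integrable densities $g$ and $g^*$. By Eq. (17), in an orthonormal basis beginning with $\omega$, the diagonal of $\widehat A(\xi)$ has the form $(-c,c,c)$. Hence $\|\widehat A\|_{\mathcal F}^2\ge3|\operatorname{tr}\widehat A|^2$. Plancherel's theorem gives the Korn-type inequality

$$3\int(p-p^*)^2\le\int\|g-g^*\|_{\mathcal F}^2 .$$

Positive semidefiniteness implies $\operatorname{tr}[gg^*]\ge0$, $\|g\|_{\mathcal F}\le p$ and $\|g^*\|_{\mathcal F}\le p^*$. The right side is therefore at most $\|p\|_2^2+\|p^*\|_2^2$. Rearranging,

$$3\int p\,p^*\ \ge\ \|p\|_2^2+\|p^*\|_2^2\ \ge\ 2\|p\|_2\|p^*\|_2 . \tag{18}$$

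Now assume only that $P^*$ has a square-integrable density. Mollify both priors with a nonnegative kernel of unit mass and radius $\tau$. Eq. (18) used only silence and positivity, so it applies to the mollified pair. With the Cauchy–Schwarz inequality it gives $\|p_\tau\|_2\le3\|p^*\|_2$, uniformly in $\tau$.

Thus $P$ has a square-integrable density. The entries of a positive semidefinite measure are dominated by its trace, so the first case applies. ■

## Appendix D. Proof of Proposition 1

*Part 1.* If $\mathcal GF$ is diagonal, then $\partial_iF_j=-\partial_jF_i$ for $i\ne j$. For distinct $i,j,k$,

$$\partial_j\partial_kF_i=-\partial_i\partial_jF_k=\partial_i\partial_kF_j=-\partial_j\partial_kF_i .$$

Hence $\xi_j\xi_k\widehat F_i=0$. Since $F$ is integrable, $\widehat F$ is continuous, so $F=0$.

*Part 2.* A radial magnetometer at $y$ has lead-field proportional to $x\times\nabla_x|y-x|^{-1}$ (Sarvas, 1987). Equality of covariances extends from the patch to the whole sensor sphere by analyticity.

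Let $R_xb=x\times b$. Expanding in spherical harmonics shows that $A=R_x^T(\Gamma-\Gamma^*)R_x$ is silent. Thus $A=\mathcal GF$, and in addition $Ax=0$.

Put $w=x^TF$, $q=\operatorname{div}F$ and $\mathcal E=x^T\nabla$. The equation $Ax=0$ reads

$$qx-\mathcal EF-\nabla w+F=0. \tag{19}$$

Its divergence gives $\Delta w=3q$. Its inner product with $x$ gives $|x|^2q=2(\mathcal E-1)w$. Hence

$$|x|^2\Delta w=6(\mathcal E-1)w .$$

This equation is elliptic with analytic coefficients on the connected set $\mathbb R^3\setminus\{0\}$. So $w$ is analytic there, and it vanishes there because it has compact support. Then $q=0$ away from the origin, and Eq. (19) says that $F$ is homogeneous of degree one. Compact support forces $F=0$ almost everywhere, so $A=0$.

Since $R_x$ maps onto the tangent plane at $x$, the two tangential priors coincide. ■
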